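\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{An Analytic Sequence-Form Path for Selecting an Extended Proper Equilibrium via a Determinantal Logistic QRE Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variant of logistic quantal response equilibrium (QRE) with fixed trembles selects normal-form perfect equilibria. Hou, Cao, Dang and Wang showed that it has a smooth sequence-form path after a generic auxiliary perturbation. We strengthen their theorem by replacing the fixed trembles with trembles defined by determinants. For every finite game with perfect recall and every interior starting plan, the new system has a unique locally injective real-analytic path along which the rationality parameter goes from zero to infinity. No auxiliary perturbation is needed. The realization plans trace a curve of length at most $2^{O(\bar n^2)}$, where $\bar n$ is the number of sequences. The corresponding mixed profiles converge to a single extended proper equilibrium of the reduced normal form, which is in particular proper and perfect. The system has $O(\bar n)$ equations and can be evaluated with polynomially many real operations. For one choice of the determinants, the unperturbed path depends only on the reduced normal form and the starting mixed profile. For another, the perturbed behavior strategies converge to a quasi-perfect equilibrium.
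\end{abstract}

\section{Introduction}

An extensive-form game often has many Nash equilibria, and refinements discard those that do not survive small mistakes. Normal-form perfection~\cite{Selten} places no restriction on the relative sizes of these mistakes. Properness~\cite{Myerson} requires a player's costlier mistakes to be far less likely than the cheaper ones, and it yields a quasi-perfect equilibrium in every tree with the given normal form~\cite{vanDamme}. Extended properness, due to Milgrom and Mollner~\cite{MM}, also compares the mistakes of different players. It agrees with properness for two players and is stronger for three or more. None of these refinements singles out one equilibrium.

Logistic QRE~\cite{MP} supplies a selection rule: one follows a branch of noisy equilibria while the noise vanishes~\cite{Turocy}. Cao, Chen and Dang~\cite{CCD} added fixed trembles so that the limit points become perfect. Like other differentiable homotopies, such as that of Herings and Peeters~\cite{HP}, these methods obtain a smooth branch from a transversality argument. They therefore need a generic game or a generic auxiliary perturbation, and in the second case the selected equilibrium may depend on the perturbation.

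The sequence form~\cite{vS} avoids the exponential size of the normal form. It was used to trace normal-form perfect equilibria of two-player games in~\cite{vSET}, and to compute logistic QREs of zero-sum games in~\cite{LFK}. Our starting point is Theorem~5 of Hou, Cao, Dang and Wang~\cite{HCDW}. It states that, for almost every small auxiliary perturbation, the variant of~\cite{CCD} has a smooth sequence-form path whose limit points are normal-form perfect. Two recent papers treat properness. Hou, Cao and Dang~\cite{HCD} construct differentiable sequence-form paths to normal-form proper equilibria. Zhang et al.~\cite{Zhang} prove that computing such equilibria is PPAD-complete for two players and $\mathrm{FIXP}_a$-complete for more. Both build their perturbations from the sequences of a particular tree, and both compare the mistakes of one player at a time. The classical perturbation of Kohlberg and Mertens~\cite{KM} does not refer to a tree, but its best response is \#P-hard to compute~\cite{Zhang}.

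We give a perturbation that can be defined in the normal form, can be evaluated efficiently in the sequence form, and enforces extended properness. For finite games with perfect recall, the resulting path improves on Theorem~5 of~\cite{HCDW} in three ways (Theorem~\ref{thm:main}).
\begin{enumerate}
\item It exists, is real-analytic and is unique among locally injective analytic paths for \emph{every} game and interior starting plan, without auxiliary perturbation.
\item It converges to one point, and its length in realization-plan space has a bound that does not depend on the payoffs or the starting plan.
\item Its limit is extended proper. With three or more players this is also stronger than the refinement reached in~\cite{HCD,Zhang}.
\end{enumerate}
For an $n$-player game the system has only $n$ more unknowns than that of~\cite{HCDW}. One version of it gives a single-valued selection rule that respects symmetries and depends only on the reduced normal form (Theorem~\ref{thm:selection}).

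Several ingredients come from earlier work. Our trembles are marginals of volume sampling~\cite{DRVW}, and computing such marginals from moments is familiar from structured determinantal point processes~\cite{KT}. Combining an error bound with a rapidly vanishing entropy weight follows~\cite{CCD}. Moving probability along linear dependencies among pure strategies follows~\cite{Zhang,HCD}. Continuing a branch analytically through singular points is the method of Dancer~\cite{Dancer,BT}, and Harsanyi~\cite{Harsanyi} used a related idea for the tracing procedure.

Section~\ref{sec:prelim} fixes notation and shows why fixed trembles do not suffice. Section~\ref{sec:variant} defines the new variant, and Section~\ref{sec:sequence} puts it in sequence form. Section~\ref{sec:path} proves the path theorem, Section~\ref{sec:selection} derives further selection properties, and Section~\ref{sec:conclusion} concludes.

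\section{Preliminaries and Motivation}\label{sec:prelim}

\subsection{Game Representations and Extended Properness}

Let $\Gamma$ be a finite extensive-form game with perfect recall and players $1,\dots,n$, possibly with chance moves. Actions at different information sets are regarded as distinct. Table~\ref{tab:notation} lists the notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$A(I)$, $\varpi_I$ & Actions at information set $I$, and its owner's sequence leading to $I$\\
$\mathcal C(a)$ & Information sets $J$ such that $\varpi_J$ ends with action $a$\\
$W^i$ & Sequences of player $i$, including $\emptyset$\\
$n_0$, $m_0$ & Numbers of non-chance actions and information sets\\
$\bar n=n+n_0$ & Total number of sequences\\
$\varpi^i_z$, $f_c(z)$ & Sequence of $i$ and chance probability along a terminal history $z$\\
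$S^i$, $E$ & Reduced pure strategies of $i$, and the disjoint union of all $S^i$\\
$a\in s$ & Pure strategy $s$ prescribes action $a$\\
$s(\varpi)$ & $1$ if $s$ prescribes every action of $\varpi$, and $0$ otherwise\\
\bottomrule
\end{tabular}
\end{table}

We view a mixed profile $\sigma$ as a vector in $\R^E$. Its realization plan is $\hat\sigma^i(\varpi)=\sum_{s\in S^i}\sigma(s)s(\varpi)$. Payoffs satisfy
\begin{equation}\label{eq:payoff}
u^i(s,\sigma^{-i})=\sum_{\varpi\in W^i}s(\varpi)g^i(\varpi,\hat\sigma^{-i}),\qquad
g^i(\varpi,\gamma^{-i})=\sum_{z:\,\varpi^i_z=\varpi}u^i(z)f_c(z)\prod_{j\ne i}\gamma^j(\varpi^j_z).
\end{equation}
A behavior profile $b$ induces the plan $\gamma(\varpi)=\prod_{a\in\varpi}b(a)$ and the mixed profile $\sigma(b;s)=\prod_{a\in s}b(a)$. Interior plans correspond one-to-one to completely mixed behavior profiles. We fix an interior plan $\gamma^0$, with behavior profile $b^0$, and put $\sigma^0=\sigma(b^0)$.

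The \emph{regret} of $s\in S^i$ against $\sigma$ is $R(s;\sigma)=\max_{s'\in S^i}u^i(s',\sigma^{-i})-u^i(s,\sigma^{-i})$.

\begin{definition}\label{def:ep}
A completely mixed profile $\sigma$ is \emph{$\delta$-extended proper} if, for all $s,s'\in E$,
\[
R(s';\sigma)>R(s;\sigma)\quad\Longrightarrow\quad\sigma(s')\le\delta\,\sigma(s).
\]
A limit of such profiles as $\delta\to0$ is an \emph{extended proper equilibrium}.
\end{definition}

Milgrom and Mollner~\cite{MM} allow each player's regrets to be scaled by a positive weight. Definition~\ref{def:ep} uses unit weights, so it implies their condition. Any other weights are obtained by rescaling payoffs. Restricting $s$ and $s'$ to the same player gives Myerson's condition, so an extended proper equilibrium is normal-form proper and normal-form perfect.

\subsection{The Logistic QRE Variant with Fixed Trembles}

For $t\in(0,1]$ let $\lambda(t)=e^{1/t-1}-1$. For $\alpha\in\R^{n_0}$ let $\bar\alpha(s)=\sum_{a\in s}\alpha(a)$. The system traced in~\cite{HCDW} is equivalent to
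\begin{equation}\label{eq:logit}
\sigma(s)=\frac{\sigma^0(s)\exp\bigl(\lambda(t)u^i(s,\pi^{-i})-(1-t)\bar\alpha(s)\bigr)}
{\sum_{s'\in S^i}\sigma^0(s')\exp\bigl(\lambda(t)u^i(s',\pi^{-i})-(1-t)\bar\alpha(s')\bigr)},\qquad s\in S^i,
\end{equation}
with $\pi=(1-t\eps_0)\sigma+t\eta$. Here $\eta>0$ is a fixed tremble of total mass $\eps_0<1$ for each player, and $\alpha$ is the auxiliary perturbation. No choice of $\eta$ gives proper limits for all payoffs.

\begin{example}\label{ex:fixed}
Two players move simultaneously. Player~2 receives $0,-1,-2$ from strategies $c_0,c_1,c_2$, whatever player~1 does. Player~1 receives $1$ at $(a_1,c_1)$, a number $\beta>\eta(c_1)/\eta(c_2)$ at $(a_2,c_2)$, and $0$ elsewhere. In~\eqref{eq:logit} we have $\sigma(c_1),\sigma(c_2)=O(e^{-\lambda})$, so
\[
u^1(a_2,\pi^2)-u^1(a_1,\pi^2)=t\bigl(\beta\eta(c_2)-\eta(c_1)\bigr)+O(e^{-\lambda}).
\]
Since $t\lambda(t)\to\infty$, the limit is $(a_2,c_0)$ for all $\sigma^0$ and $\alpha$. A $\delta$-proper profile has $\sigma(c_2)\le\delta\sigma(c_1)$, which makes $a_1$ strictly better once $\delta<1/\beta$. The only proper equilibrium is therefore $(a_1,c_0)$.
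\end{example}

\section{A Determinantal Logistic QRE Variant}\label{sec:variant}

We keep~\eqref{eq:logit} and change the definition of $\pi$. For each player let $L^i\subseteq\R^{S^i}$ be one of the following spaces, with the same choice for all players.
\begin{itemize}
\item The \emph{payoff space} is spanned by the constant $1$ and the functions $u^j(\cdot,s^{-i})$, over all players $j$ and pure profiles $s^{-i}$.
\item The \emph{sequence space} is spanned by the functions $s\mapsto s(\varpi)$, $\varpi\in W^i$. It contains the payoff space.
\end{itemize}
Put $d=\sum_i\dim L^i\le\bar n$. Choose a basis of each $L^i$ that is orthonormal for the inner product $\sum_{s\in S^i}\sigma^0(s)f(s)f'(s)$. For $s\in S^i$, let $\phi(s)\in\R^d$ hold the values of this basis at $s$ in its $i$th block, and zeros elsewhere. These vectors span $\R^d$, and their inner products do not depend on the bases chosen. Because $L^i$ contains the payoff space, multilinearity gives the following property.
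\begin{quote}
(P) If $\sum_{s\in E}\mu(s)\phi(s)=0$, then adding $\mu$ to a mixed profile $\sigma$ changes neither the total mass of any player nor any payoff $u^i(s,\sigma^{-i})$.
\end{quote}

For $1\le k\le d$, let $\mathcal B_k$ be the family of $k$-element sets $B\subseteq E$ whose vectors $\phi(s)$ are linearly independent. Let $\Delta(B)>0$ be their Gram determinant. For positive weights $w\in\R^E$ define
\begin{equation}\label{eq:volume}
V_k(w)=\sum_{B\in\mathcal B_k}\Delta(B)\prod_{s\in B}w(s),\qquad
p_k(w;B)=\frac{\Delta(B)\prod_{s\in B}w(s)}{V_k(w)}.
\end{equation}
With $\eps(t)=t(1-t)\le1/4$, set
\begin{equation}\label{eq:pi}
\pi(w,t;s)=w(s)+\sum_{k=1}^d\eps(t)^k\sum_{B\in\mathcal B_k:\,s\in B}p_k(w;B).
\end{equation}
Thus the tremble of order $\eps^k$ is placed on $k$ independent strategies, which are chosen jointly by a logit rule. In the coordinates $x=\ln w$ we have
\begin{equation}\label{eq:potential}
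\pi=\nabla\Phi_t(x),\qquad \Phi_t(x)=\sum_{s\in E}e^{x(s)}+\sum_{k=1}^d\eps(t)^k\ln V_k(e^x).
\end{equation}
Each $\ln V_k(e^x)$ is a log-sum-exp of affine functions, so $\nabla^2\Phi_t$ is positive definite.

\begin{definition}\label{def:dqre}
A vector $w>0$ is a \emph{determinantal QRE} at $t\in(0,1]$ if $\pi=\pi(w,t)$ is a mixed profile and $\sigma^i=w^i/\rho_i$ satisfies~\eqref{eq:logit}, where $\rho_i=\sum_{s\in S^i}w(s)$.
\end{definition}

The trembles in~\eqref{eq:pi} have total mass $\sum_kk\eps^k\le\eps/(1-\eps)^2\le4/9$. Every determinantal QRE therefore satisfies
\begin{equation}\label{eq:mass}
5/9\le\rho_i\le1,\qquad \|\pi-\sigma\|_1\le4t.
\end{equation}

To study the limit $t\to0$, we compare~\eqref{eq:pi} with a model in which all choices are exactly optimal. Let $K$ be the set of triples $y=(\xi,p,\eps)$ such that $\xi\in\R^E_+$, each $p_k$ is a probability distribution on $\mathcal B_k$, $\eps\in[0,1/4]$, and
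\[
\pi_y(s)=\xi(s)+\sum_{k=1}^d\eps^k\sum_{B\ni s}p_k(B)
\]
is a mixed profile. Write $R(s)=R(s;\pi_y)$ and $R(B)=\sum_{s\in B}R(s)$, and define
\[
f(y)=\sum_{s\in E}\xi(s)R(s)+\sum_{k=1}^d\sum_{B\in\mathcal B_k}p_k(B)\Bigl(R(B)-\min_{B'\in\mathcal B_k}R(B')\Bigr)\ \ge0 .
\]
Put $\kappa=1/(|E|+1)$. In the rest of this section, the constants $C$ and the meaning of ``small'' depend only on $\Gamma$, $\sigma^0$, the spaces $L^i$ and $\alpha$.

\begin{lemma}\label{lem:lift}
If $f(y)=0$ and $\eps>0$ is small, there is a $C\eps^\kappa$-extended proper profile $\tilde\sigma$ with $\|\tilde\sigma-\pi_y\|\le C\eps$ and $\sum_s(\tilde\sigma(s)-\pi_y(s))\phi(s)=0$.
\end{lemma}

\begin{proof}
Partition $E$ into sets $E_1,E_2,\dots$ of equal regret, in increasing order of regret. Put $E_{\le l}=E_1\cup\dots\cup E_l$, and let $r_l\ge1$ be the rank of $\phi(E_{\le l})$.

Every $B$ with $p_k(B)>0$ minimizes $R$ over $\mathcal B_k$. The matroid exchange argument~\cite{Edmonds} gives
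\begin{equation}\label{eq:exchange}
|B\cap E_{\le l}|=\min(k,r_l)\quad\text{for all }l.
\end{equation}
Indeed, suppose that the left side is smaller. Then $B\not\subseteq E_{\le l}$, and some $s\in E_{\le l}$ has $\phi(s)$ outside the span of $\phi(B\cap E_{\le l})$. Either $B\cup\{s\}$ is independent, or the expansion of $\phi(s)$ in $\phi(B)$ uses an element outside $E_{\le l}$. In both cases $s$ can replace an element of $B\setminus E_{\le l}$ without destroying independence. This lowers $R(B)$, a contradiction.

For $l\ge2$ and $s\in E_l$ we have $\xi(s)=0$. By~\eqref{eq:exchange}, $s$ lies in no set of the support of $p_k$ when $k\le r_{l-1}$. Hence
\begin{equation}\label{eq:upper}
\pi_y(s)\le2\eps^{r_{l-1}+1},\qquad s\in E_l,\ l\ge2.
\end{equation}
For each $l$ choose $B_l$ with $p_{r_l}(B_l)\ge2^{-|E|}$. By~\eqref{eq:exchange}, $B_l\subseteq E_{\le l}$, so $\phi(B_l)$ is a basis of the span of $\phi(E_{\le l})$. Moreover,
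\begin{equation}\label{eq:lower}
\pi_y(s)\ge2^{-|E|}\eps^{r_l},\qquad s\in B_l.
\end{equation}

For $s\in E_l$ write $\phi(s)=\sum_{s'\in B_l}c_{ss'}\phi(s')$. Only finitely many pairs of a strategy and a basis can occur, so $|c_{ss'}|\le C$. Let $\mathbf 1_s$ be the unit vector at $s$, put $h_l=\eps^{r_l+l\kappa}$, and define
\[
\tilde\sigma=\pi_y+\sum_lh_l\sum_{s\in E_l}\Bigl(\mathbf 1_s-\sum_{s'\in B_l}c_{ss'}\mathbf 1_{s'}\Bigr).
\]
Then $\|\tilde\sigma-\pi_y\|\le C\eps$ and $\sum_s(\tilde\sigma(s)-\pi_y(s))\phi(s)=0$. By (P), each player's mass is still $1$ and all regrets are unchanged.

Fix $s\in E_l$. Its coordinate gains $h_l$, and it changes by at most $Ch_m$ more for each $m$ with $s\in B_m$. By~\eqref{eq:lower}, these further changes total at most $C\eps^\kappa\pi_y(s)\le\pi_y(s)$. Hence $\tilde\sigma(s)\ge h_l>0$.

Now let $s'\in E_{l'}$ with $l'>l$. It can belong to $B_m$ only for $m\ge l'$, and $h_m$ decreases with $m$. By~\eqref{eq:upper},
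\[
\tilde\sigma(s')\le2\eps^{r_{l'-1}+1}+Ch_{l'}\le C\eps^{r_l+(l+1)\kappa}=C\eps^\kappa h_l\le C\eps^\kappa\tilde\sigma(s),
\]
where we used $r_{l'-1}\ge r_l$ and $(l+1)\kappa\le1$.
\end{proof}

\begin{theorem}\label{thm:limit}
There is $\theta>0$ with the following property. For every determinantal QRE at a small $t$, there is a $Ct^\kappa$-extended proper profile $\tilde\sigma$ with
\[
\|\tilde\sigma-\sigma\|\le Ct,\qquad
\Bigl\|\sum_{s\in E}(\tilde\sigma(s)-\pi(s))\phi(s)\Bigr\|\le C\lambda(t)^{-\theta}.
\]
Consequently, every accumulation point of the profiles $\sigma$ as $t\to0$ is an extended proper equilibrium.
\end{theorem}

\begin{proof}
The point $y=(w,(p_k(w;\cdot))_k,\eps(t))$ lies in $K$, and $\pi_y=\pi$. In~\eqref{eq:logit} we may replace payoffs by negative regrets. The denominator then lies between two positive constants, because each player's regrets have minimum $0$. With~\eqref{eq:mass} this gives
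\[
C^{-1}e^{-\lambda R(s)}\le w(s)\le Ce^{-\lambda R(s)}.
\]
If $B^*$ minimizes $R$ over $\mathcal B_k$, it follows that
\[
p_k(w;B)\le\frac{p_k(w;B)}{p_k(w;B^*)}\le Ce^{-\lambda(R(B)-R(B^*))}.
\]
Since $re^{-\lambda r}\le1/\lambda$ for $r\ge0$, we obtain $f(y)\le C/\lambda$.

The set $K$ is compact and semialgebraic, and $f$ is continuous and semialgebraic. It has a zero: take $\eps=0$, a Nash equilibrium $\xi$, and each $p_k$ supported on minimizers. Under these conditions the \L ojasiewicz inequality~\cite[Corollary~2.6.7]{BCR} gives $\operatorname{dist}(\cdot,f^{-1}(0))\le Cf^\theta$ on $K$ for some $\theta>0$. So $f$ has a zero $y'=(\xi',p',\eps')$ with $\|y'-y\|\le C\lambda^{-\theta}$.

The quantity $\lambda(t)^{-\theta}$ vanishes faster than every power of $t$. Hence $t/2\le\eps'\le2t$ for small $t$. Apply Lemma~\ref{lem:lift} to $y'$. The two estimates follow from~\eqref{eq:mass} and the Lipschitz continuity of $y\mapsto\pi_y$.
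\end{proof}

\section{A Sequence-Form Formulation of the Determinantal Variant}\label{sec:sequence}

The sums in~\eqref{eq:volume} and~\eqref{eq:pi} are exponentially long. We now reduce them to moments of order at most three. For sequences $\varpi_1,\dots,\varpi_r$ of one player, let $T(b;\varpi_1,\dots,\varpi_r)$ be $0$ if they contain two different actions at one information set. Otherwise let it be the product of $b(a)$ over the distinct actions they contain. A behavior strategy chooses independently at different information sets, so
\begin{equation}\label{eq:moments}
\sum_{s\in S^i}\sigma(b;s)\,s(\varpi_1)\cdots s(\varpi_r)=T(b;\varpi_1,\dots,\varpi_r).
\end{equation}
For $s\in S^i$, the $i$th block of $\phi(s)$ equals $Q_i\,(s(\varpi))_{\varpi\in W^i}$ for a constant matrix $Q_i$. Appendix~\ref{app:features} computes $Q_i$ from the tree with polynomially many operations.

Let $M$ be the block-diagonal $d\times d$ matrix with blocks
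\[
M^i=\rho_i\,Q_i\,\bigl(T(b;\varpi,\varpi')\bigr)_{\varpi,\varpi'\in W^i}\,Q_i^\top .
\]
Run the Faddeev--LeVerrier recursion
\begin{equation}\label{eq:FL}
P_1=\mathrm{Id},\qquad V_k=\tfrac1k\operatorname{tr}(MP_k),\qquad P_{k+1}=V_k\,\mathrm{Id}-MP_k.
\end{equation}
Let $Y^i$ be the $i$th block of $Y=\sum_{k=1}^d\eps(t)^kP_k/V_k$, and define
\begin{equation}\label{eq:pihat}
\hat\pi^i(b,\rho,t;\varpi)=\rho_i\Bigl(T(b;\varpi)+\sum_{\varpi',\varpi''\in W^i}(Q_i^\top Y^iQ_i)_{\varpi'\varpi''}\,T(b;\varpi,\varpi',\varpi'')\Bigr).
\end{equation}

\begin{lemma}\label{lem:moments}
Let $b$ be a completely mixed behavior profile, $\rho>0$ and $w^i=\rho_i\sigma^i(b)$. Then~\eqref{eq:FL} returns the numbers $V_k(w)>0$, and $\hat\pi^i(b,\rho,t;\varpi)=\sum_{s\in S^i}\pi(w,t;s)s(\varpi)$. The vector $\hat\pi$ can be evaluated with $O(\bar n^4)$ arithmetic operations.
\end{lemma}

\begin{proof}
By~\eqref{eq:moments}, $M=\sum_sw(s)\phi(s)\phi(s)^\top$. The Cauchy--Binet formula gives
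\[
\det(\mathrm{Id}+vM)=1+\sum_{k=1}^dv^kV_k(w).
\]
The gradient of the left side with respect to $M$ is $v\operatorname{adj}(\mathrm{Id}+vM)$. Write it as $\sum_kv^kP_k$, so that $P_k$ is the gradient of $V_k$. The identity $A\operatorname{adj}A=(\det A)\mathrm{Id}$ and Euler's identity for the homogeneous polynomial $V_k$ yield~\eqref{eq:FL}. By the chain rule, $\partial V_k/\partial w(s)=\phi(s)^\top P_k\phi(s)$. Hence~\eqref{eq:potential} becomes
\[
\pi(w,t;s)=w(s)\bigl(1+\phi(s)^\top Y\phi(s)\bigr).
\]
Multiplying by $s(\varpi)$, summing over $S^i$ and using~\eqref{eq:moments} gives~\eqref{eq:pihat}.

There are $O(\bar n^3)$ moments, each costing $O(\bar n)$ operations. The recursion uses $d\le\bar n$ products of $d\times d$ matrices.
\end{proof}

With $\hat\pi=\hat\pi(b,\rho,t)$, consider the following system in the unknowns $b>0$, $\nu\in\R^{m_0}$ and $\rho>0$:
\begin{subequations}\label{eq:system}
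\begin{align}
\ln\frac{b(a)}{b^0(a)}-\lambda(t)g^i(\varpi_Ia,\hat\pi^{-i})+(1-t)\alpha(a)+\nu_I-\sum_{J\in\mathcal C(a)}\nu_J&=0,\label{eq:sysa}\\
\sum_{a\in A(I)}b(a)-1&=0,\label{eq:sysb}\\
\hat\pi^i(\emptyset)-1&=0.\label{eq:sysc}
\end{align}
\end{subequations}
Here $i$ ranges over the players, $I$ over the information sets of $i$, and $a$ over $A(I)$. There are $n_0+m_0+n$ equations and as many unknowns. Apart from the definition of $\hat\pi$ and a change of variables, \eqref{eq:sysa}--\eqref{eq:sysb} are the dilated-entropy conditions of~\cite{HCDW}. The next proof uses the backward recursion of~\cite{LFK,HCDW}.

\begin{theorem}\label{thm:equivalence}
For each $t\in(0,1]$, the formula $w^i=\rho_i\sigma^i(b)$ maps the solutions of~\eqref{eq:system} bijectively onto the determinantal QREs at $t$. This map and its inverse are restrictions of maps that are real-analytic in all variables, including $t$.
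\end{theorem}

\begin{proof}
First fix a mixed profile $\pi$ and use its realization plan as $\hat\pi$. Then \eqref{eq:sysa}--\eqref{eq:sysb} have exactly one solution $(b,\nu)$. It is found by backward induction from
\begin{equation}\label{eq:nu}
\nu_I=\ln\sum_{a\in A(I)}b^0(a)\exp\Bigl(\lambda(t)g^i(\varpi_Ia,\hat\pi^{-i})-(1-t)\alpha(a)+\sum_{J\in\mathcal C(a)}\nu_J\Bigr).
\end{equation}
Sum~\eqref{eq:sysa} over the actions of some $s\in S^i$. All multipliers cancel except those with $\varpi_I=\emptyset$. By~\eqref{eq:payoff},
\[
\ln\frac{\sigma(b;s)}{\sigma^0(s)}=\lambda(t)u^i(s,\pi^{-i})-(1-t)\bar\alpha(s)-\lambda(t)g^i(\emptyset,\hat\pi^{-i})-\sum_{I:\,\varpi_I=\emptyset}\nu_I,
\]
where $I$ ranges over information sets of $i$. The last two terms do not depend on $s$, so $\sigma(b)$ satisfies~\eqref{eq:logit}.

If $(b,\nu,\rho)$ solves~\eqref{eq:system}, Lemma~\ref{lem:moments} and~\eqref{eq:sysc} show that $\pi(w,t)$ is a mixed profile with plan $\hat\pi$. Hence $w$ is a determinantal QRE.

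Conversely, let $w$ be a determinantal QRE. Construct $(b,\nu)$ as above from $\pi(w,t)$, and put $\rho_i=\sum_{s\in S^i}w(s)$. Then $w^i=\rho_i\sigma^i(b)$, and Lemma~\ref{lem:moments} shows that~\eqref{eq:system} holds. The two constructions are inverse to each other, and both are given by analytic formulas.
\end{proof}

\section{An Analytic Path from Every Interior Realization Plan}\label{sec:path}

An \emph{analytic path} in a set $X\subseteq\R^m\times(0,1]$ is a locally injective real-analytic map $z=(x,t):[0,1)\to X$ with $t(0)=1$ and $t(\tau)\to0$ as $\tau\to1$. Two paths are identified if they differ by an increasing homeomorphism of $[0,1)$. A path may pass through points where other solution branches meet it.

We use the following published results. ``Definable'' means definable in the real field with the exponential function.
\begin{itemize}
\item[(F1)] A definable set has finitely many connected components, and each is definable. A bounded definable function of one variable has one-sided limits~\cite{Wilkie,vdD}.
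\item[(F2)] Connected components of semianalytic sets are semianalytic. If $x(r)$ is continuous for small $r\ge0$ and has a semianalytic graph, then $x(r^q)$ extends analytically across $r=0$ for some integer $q\ge1$~\cite{BM}.
\item[(F3)] A connected noncompact real-analytic manifold of dimension one is analytically diffeomorphic to an open interval. This follows from Grauert's embedding theorem~\cite{Grauert} by using arc length.
\item[(F4)] Consider $m$ polynomial equations of degrees $d_1,\dots,d_m$ in $m$ real unknowns and $k$ exponentials of linear forms in them. They have at most $2^{k(k-1)/2}(1+\sum_jd_j)^k\prod_jd_j$ nondegenerate real solutions~\cite{Khovanskii}.
\end{itemize}

The next lemma is a finite-dimensional form of the continuation method of~\cite{Dancer,BT}.

\begin{lemma}\label{lem:continuation}
Let $U\subseteq\R^m\times(0,\infty)$ be open, and let $F:U\to\R^m$ be real-analytic and definable. Put $X=\{(x,t)\in U:F(x,t)=0,\ t\le1\}$. Suppose that
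\begin{enumerate}
\item[(i)] $X$ has exactly one point $z_0$ with $t=1$, and $D_xF(z_0)$ is invertible;
\item[(ii)] $X\cap\{t\ge t_0\}$ is compact for every $t_0>0$.
\end{enumerate}
Then $X$ contains exactly one analytic path. Outside a finite set of parameters, the path is injective, $D_xF$ is invertible along it, and $t$ is locally strictly monotone.
\end{lemma}

\begin{proof}
\emph{Arcs.} Let $X^\circ$ be the set of points of $X$ with $t<1$ and $\det D_xF\ne0$. By the implicit function theorem it is a one-dimensional manifold on which $t$ is a local coordinate. Each of its components, called an \emph{arc}, is therefore the graph of an analytic function on an open interval of $t$. By (F1) there are finitely many arcs. By (F1) and (ii), each end of an arc at a level $t_*>0$ converges to a point $z_*\in X\setminus X^\circ$. By (i), exactly one end has $t_*=1$.

\emph{Pairing the ends.} Consider an end with $0<t_*<1$. The set $X^\circ$ is semianalytic near $z_*$. By (F2) the end has a convergent parametrization
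\[
\zeta(r)=\Bigl(\sum_{j\ge0}c_jr^j,\ t_*\pm r^q\Bigr),\qquad r>0\text{ small}.
\]
Take $q$ minimal. Then $q$ and the indices $j$ with $c_j\ne0$ have greatest common divisor $1$. The analytic function $F\circ\zeta$ vanishes for $r>0$, hence also for small $r<0$. The analytic function $\det D_xF\circ\zeta$ is not identically zero, so it is nonzero for small $r\ne0$. Thus the values $r<0$ also parametrize an end of an arc.

This second end differs from the first. If $q$ is odd, it lies on the other side of $t_*$. If $q$ is even, some odd $j$ has $c_j\ne0$, so $\zeta(r)$ and $\zeta(-r)$ are distinct points at the same level. In particular $\zeta$ is injective near $0$. The minimal parametrization of the second end is $r\mapsto\zeta(-r)$. The ends with $0<t_*<1$ are therefore matched in pairs.

\emph{Existence.} Start at the end at $z_0$, traverse its arc, pass to the matched end, and repeat. Each arc has two ends, each end has at most one partner, and the first end has none. Hence no arc is repeated. After finitely many arcs we reach another unmatched end, which must lie at level $0$.

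Join these arcs in order, using $t$ as a chart on each arc and $r$ as a chart at each junction. Extend the first arc slightly beyond $t=1$ by (i). We obtain a connected noncompact analytic one-manifold with a locally injective analytic map into $F^{-1}(0)$. By (F3), the part from $z_0$ onward is an analytic path. It has the stated properties away from $z_0$ and the junctions.

\emph{Uniqueness.} Any analytic path $\tilde z=(\tilde x,\tilde t)$ starts at $z_0$ and enters the first arc. By local injectivity it cannot turn back inside an arc. Since $\tilde t\to0$, it reaches the far end of the arc at some parameter below $1$ whenever that end has positive level.

Let $\zeta$ parametrize that end. There are an integer $\ell\ge1$ and an analytic local parameter $r$, positive on the incoming side, such that $\tilde t=t_*\pm r^\ell$. Then $\tilde x=\sum_jc_jr^{j\ell/q}$ for $r>0$. Analyticity forces $q\mid j\ell$ whenever $c_j\ne0$, so $q\mid\ell$. Hence $\tilde z=\zeta(r^{\ell/q})$ on both sides of $r=0$, and local injectivity forces $\ell/q$ to be odd. Thus $\tilde z$ leaves through the matched end. By induction it traverses the same arcs in the same order.
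\end{proof}

Let $\mathscr S(\alpha)$ be the set of solutions $(b,\nu,\rho,t)$ of~\eqref{eq:system} with $0<t\le1$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite extensive-form game with perfect recall, and let $\gamma^0$ be any interior realization plan. Use either choice of the spaces $L^i$. For every $\alpha\in\R^{n_0}$, including $\alpha=0$, the following hold.
\begin{enumerate}
\item[(a)] The set $\mathscr S(\alpha)$ contains exactly one analytic path. It starts at $(b^0,0,\mathbf 1,1)$, and $t$ changes direction only finitely often along it.
\item[(b)] The curve traced by $(\gamma,t)$, where $\gamma$ is the realization plan of $b$, has length at most $2^{C_0\bar n^2}$ for an absolute constant $C_0$.
\item[(c)] Along the path, $b$ converges to a behavior profile $b^*$, and $\sigma(b^*)$ is an extended proper equilibrium of the reduced normal form.
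\end{enumerate}
For almost every $\alpha$, the Jacobian of~\eqref{eq:system} with respect to $(b,\nu,\rho,t)$ also has full row rank along the whole path.
\end{theorem}

\begin{proof}
Let $F$ be the left side of~\eqref{eq:system}. It is analytic and definable on the open set $U$ where $b$, $\rho$, $t$ and the polynomials $V_k$ of~\eqref{eq:FL} are positive. Appendix~\ref{app:jacobian} verifies conditions (i) and (ii) of Lemma~\ref{lem:continuation}, which gives (a). It also proves the last sentence of the theorem.

Let $z$ be the path, and let $h$ be one of the functions $t$, $b(a)$ or $\gamma(\varpi)$. Then $h\circ z$ takes values in $[0,1]$. If it is not constant, its total variation is
\[
\int_0^1\#\{\tau:h(z(\tau))=c\}\,dc.
\]
Discard the countably many critical values of $h\circ z$, and its values at the exceptional parameters of Lemma~\ref{lem:continuation}. For any remaining $c$, the parameters counted in the integrand give distinct points $z(\tau)$. At each of them $DF$ has full row rank, its kernel is spanned by $z'(\tau)$, and $Dh\cdot z'(\tau)\ne0$. These points are therefore nondegenerate solutions of the square system $F=0$, $h=c$.

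Use $\ln b(a)$ as unknowns, and add an unknown $v$ with the equation $vt=1$. Multiply~\eqref{eq:sysa} by $(V_1\cdots V_d)^{n-1}$ and~\eqref{eq:sysc} by $V_1\cdots V_d$. These steps preserve nondegeneracy. They produce $O(\bar n)$ polynomial equations in the unknowns and the $n_0+1$ exponentials $b(a)$ and $e^v$. Each moment $T$ has degree at most $m_0$, and $V_k$ and $P_k$ have degree at most $d(m_0+1)$. All degrees are thus bounded by a fixed polynomial in $\bar n$. By (F4) the integrand is at most $2^{O(\bar n^2)}$. Summing over coordinates proves (b).

The same bound shows that each $b(a)$ has finite total variation, so $b$ converges to some $b^*$. Then $\sigma(b)\to\sigma(b^*)$. By Theorems~\ref{thm:equivalence} and~\ref{thm:limit}, this limit is extended proper.
\end{proof}

The proofs of (a), (b) and convergence also apply to the original system of~\cite{HCDW}. One deletes $\rho$ and~\eqref{eq:sysc} and takes $\hat\pi=(1-t\eps_0)\gamma+t\hat\eta$, which is polynomial in $(b,t)$. Example~\ref{ex:fixed} shows that properness can fail for that system. In the same game, our path selects $(a_1,c_0)$ from every starting plan.

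The next example shows that a regular-value argument cannot cover $\alpha=0$.

\begin{example}
Two players simultaneously choose one of two actions. Each receives $1$ if the choices agree and $0$ otherwise. Take $\sigma^0$ uniform and $\alpha=0$. Then $d=4$, and $V_k$ is $2^k$ times the $k$th elementary symmetric polynomial in the four weights. The path is
\[
w(s)=\tfrac12-\tfrac14\sum_{k=1}^4k\,\eps(t)^k,\qquad \sigma(s)=\pi(s)=\tfrac12.
\]
Let $v=(1,-1,1,-1)$. By symmetry, $\nabla^2\Phi_t\,v=\mu(t)v$ along the path, where $\mu$ is continuous and $\mu(t)\ge w(s)\ge5/18$. Hence $\lambda(t)\mu(t)=1$ for some $t\in(0,1)$. At that point, the variation $v$ of $\ln b$ with $\nu$, $\rho$ and $t$ fixed lies in the kernel of $DF$. The tangent of the path lies in the kernel too, so $DF$ loses rank. The analytic path passes through this point and selects the uniform equilibrium.
\end{example}

\section{Selection Properties of the Path}\label{sec:selection}

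A \emph{symmetry} is a relabeling of players and reduced pure strategies that preserves payoffs and fixes $\sigma^0$.

\begin{theorem}\label{thm:selection}
The path of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item[(a)] With the payoff spaces and $\alpha=0$, the curve $(w,t)$ and the selected equilibrium depend only on the reduced normal form and $\sigma^0$. They are fixed by every symmetry.
\item[(b)] With the sequence spaces, the behavior profiles of $\hat\pi$ converge to a quasi-perfect equilibrium of $\Gamma$. Its realization plan is that of $b^*$.
\item[(c)] If $\Gamma$ is a two-player zero-sum game, then~\eqref{eq:system} has exactly one solution for each $t\in(0,1]$. The path is then a graph over $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Definition~\ref{def:dqre} now involves only the reduced normal form and $\sigma^0$. By Theorems~\ref{thm:equivalence} and~\ref{thm:main}, the curve $(w,t)$ is the unique analytic path in the set of determinantal QREs. This description does not mention the tree.

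A symmetry preserves the inner products $\langle\phi(s),\phi(s')\rangle$, so it maps solutions to solutions at the same level. Near the starting point there is only one solution at each level, by the implicit function theorem. The symmetry therefore fixes $w(\tau)$ for small $\tau$. By analyticity it fixes $w(\tau)$ for all $\tau$.

(b) On the last arc, the ratios $\hat\pi(\varpi_Ia)/\hat\pi(\varpi_I)$ are bounded definable functions of $t$. By (F1) they converge to a behavior profile $\beta^*$. By~\eqref{eq:mass}, $\beta^*$ and $b^*$ have the same realization plan.

For $\varpi\in W^i$, the function $s\mapsto s(\varpi)$ is a nonzero element of $L^i$. Every $B\in\mathcal B_d$ therefore contains some $s\in S^i$ with $s(\varpi)=1$, and so $\hat\pi(\varpi)\ge\eps(t)^d$. Let $\tilde\sigma$ be the profile given by Theorem~\ref{thm:limit}. Its plan $\tilde\gamma$ differs from $\hat\pi$ by $O(\lambda^{-\theta})=o(\eps^d)$. Its behavior profile $\tilde b$ therefore also tends to $\beta^*$.

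Suppose that $a\in A(I)$ does not begin an optimal continuation for its owner $i$ at $I$ against $\tilde b^{-i}$. Each pure strategy containing $a$ can then be strictly improved by changing it only from $I$ onward. The improved strategy still plays $\varpi_I$, so its probability is at most $\tilde\gamma(\varpi_I)$. Definition~\ref{def:ep} gives $\tilde b(a)\le|S^i|\,Ct^\kappa$.

Thus, for small $t$, every action with $\beta^*(a)>0$ begins an optimal continuation. By backward induction, $\beta^{*i}$ is optimal from every information set of $i$ against $\tilde b^{-i}$. Since the profiles $\tilde b$ are completely mixed and converge to $\beta^*$, this is the definition of quasi-perfection~\cite{vanDamme}.

(c) Let $w$ and $w'$ be determinantal QREs at the same $t$, and put $\delta=\pi-\pi'$. By~\eqref{eq:logit}, $\ln w(s)-\ln w'(s)$ equals $\lambda u^i(s,\delta^{-i})$ plus a constant on each $S^i$. Each $\delta^i$ has total mass zero, so
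\[
\langle\ln w-\ln w',\ \pi-\pi'\rangle=\lambda\bigl(u^1(\delta^1,\delta^2)+u^2(\delta^1,\delta^2)\bigr)=0.
\]
By~\eqref{eq:potential} and strict convexity, $w=w'$. The path meets every level, which gives existence.
\end{proof}

The uniform profile is an admissible $\sigma^0$ in every tree: take $b^0(a)$ proportional to the number of reduced continuation strategies at $I$ that begin with $a$. Part (a) thus assigns one extended proper equilibrium to each reduced normal form. This equilibrium is the limit of the sequence-form path in any perfect-recall tree with that reduced normal form.

\section{Conclusion}\label{sec:conclusion}

Determinantal trembles turn the logistic QRE path into a selection method for extended proper equilibria while keeping the number of equations linear in the size of the tree. For every finite game with perfect recall and every interior starting plan, analytic continuation gives a unique path. Its realization plans trace a curve of bounded length and converge, without any auxiliary perturbation.

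These results concern the exact path, and we report no numerical experiments. The length bound is exponential, and the operation counts assume exact real arithmetic. The matrix $M$ can become ill-conditioned as $t\to0$. Stable evaluation of~\eqref{eq:pihat} and numerical continuation through singular points remain to be studied.

\appendix

\section{Compactness and Jacobian Rank in Theorem~\ref{thm:main}}\label{app:jacobian}

\emph{The starting point.} At $t=1$ we have $\lambda=\eps=0$. Equation~\eqref{eq:sysc} reads $\rho_i=1$, and~\eqref{eq:nu} gives $\nu=0$ and $b=b^0$. A vector $(\dot b,\dot\nu,\dot\rho)$ in the kernel of the Jacobian with respect to $(b,\nu,\rho)$ satisfies
\[
\dot\rho=0,\qquad \frac{\dot b(a)}{b^0(a)}=\sum_{J\in\mathcal C(a)}\dot\nu_J-\dot\nu_I,\qquad \sum_{a\in A(I)}\dot b(a)=0.
\]
Hence $\dot\nu_I=\sum_{a\in A(I)}b^0(a)\sum_{J\in\mathcal C(a)}\dot\nu_J$. Backward induction gives $\dot\nu=0$, and then $\dot b=0$. This is condition (i).

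\emph{Compactness.} Consider the solutions with $t_0\le t\le1$. By~\eqref{eq:mass}, $\rho\in[5/9,1]^n$. Since $\hat\pi$ is a realization plan, the terms $\lambda(t)g^i$ are bounded. Then~\eqref{eq:nu} bounds $\nu$, and~\eqref{eq:sysa} bounds $\ln b$. At any limit point of these solutions, $b$ is a completely mixed behavior profile. Lemma~\ref{lem:moments} gives $V_k>0$ there, so the limit point lies in $U$ and is a solution. This is condition (ii).

\emph{Generic rank.} At a solution with $0<t<1$, order the equations as \eqref{eq:sysa}, \eqref{eq:sysc}, \eqref{eq:sysb}. The derivative with respect to $(\alpha,\ln\rho,b)$ is
\[
\begin{pmatrix}(1-t)\,\mathrm{Id}&*&*\\0&G&*\\0&0&\Sigma\end{pmatrix},
\qquad G_{ij}=\mathbf 1_{S^i}^\top\,\nabla^2\Phi_t\,\mathbf 1_{S^j},
\]
where $\mathbf 1_{S^i}$ is the indicator vector of $S^i$. The formula for $G$ follows from~\eqref{eq:potential} and Lemma~\ref{lem:moments}, and it shows that $G$ is positive definite. The rows of $\Sigma$ are the indicator vectors of the disjoint sets $A(I)$. The whole matrix therefore has full row rank.

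Thus zero is a regular value of $F$ when $\alpha$ is included among the variables. By the transversality theorem~\cite{ES}, it is a regular value on $0<t<1$ for almost every fixed $\alpha$. The level $t=1$ was treated above.

\section{Construction of the Matrices $Q_i$}\label{app:features}

Represent a function $\sum_\varpi c(\varpi)s(\varpi)$ on $S^i$ by its coefficient vector $c$. By~\eqref{eq:moments}, the inner product of two such functions is $\sum_{\varpi,\varpi'}c(\varpi)c'(\varpi')T(b^0;\varpi,\varpi')$. Given a spanning family of $L^i$ of polynomial size, the Gram--Schmidt process, discarding functions of norm zero, produces the rows of $Q_i$. It uses polynomially many arithmetic operations and square roots. For the sequence space, the unit vectors form such a family.

For the payoff space, put $\chi_z(s^{-i})=\prod_{l\ne i}s^l(\varpi^l_z)$, so that
\[
u^j(s,s^{-i})=\sum_zs(\varpi^i_z)\,u^j(z)f_c(z)\,\chi_z(s^{-i}).
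\]
Since $\sigma^0$ has full support, the span of the vectors $\chi(s^{-i})$ is the column space of their second-moment matrix under $\sigma^0$. By independence across players, this matrix has entries
\[
\Omega_{zz'}=\prod_{l\ne i}T(b^0;\varpi^l_z,\varpi^l_{z'}).
\]
The payoff space is therefore spanned by $s\mapsto s(\emptyset)$ and the functions
\[
s\mapsto\sum_zs(\varpi^i_z)\,u^j(z)f_c(z)\,\Omega_{zz'},
\]
one for each player $j$ and each terminal history $z'$.

\end{document}
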